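# User-level Private Stochastic Convex Optimization with Corrupted Users

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic convex optimization (SCO) in dimension $d$ under user-level differential privacy, with $n$ users who hold $m$ samples each. The optimal excess risk $\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}$ was obtained by Bassily & Sun (2023), and later without smoothness and with fewer users. These results need uncorrupted data.

We allow an adversary to read the whole dataset and then replace a $\kappa$ fraction of the users, or to spend the same budget on single samples, at $\sqrt m$ samples per user. With $b=\kappa/\sqrt m$, we show that the optimal rate is, up to logarithmic factors,
$$\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}+b+\min\Big\{\sqrt b,\ \Big(\frac{b^3d}{nm}\Big)^{1/4}\Big\}.$$
This holds whenever the rate is below $1/\sqrt m$. It also holds with only $\tilde\Omega(1/\varepsilon)$ users whenever $\kappa$ is below $(\varepsilon^2n)^{-1/4}$ and at most inverse logarithmic. No smoothness is needed. The last term is a cost of overfitting that the adversary can force on every algorithm, private or not.

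## 1. Introduction

Stochastic convex optimization is a basic test case for learning under differential privacy (DP) (Dwork et al., 2006). Its optimal rate is known when each person contributes one sample (Bassily et al., 2019). When each of $n$ users contributes $m$ samples, the appropriate guarantee is *user-level* DP, which hides a user's whole contribution.

Levy et al. (2021) initiated the study of user-level DP-SCO and proved a lower bound of order $\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}$. Bassily & Sun (2023, Theorem 3.1) matched it for smooth losses, $n>\sqrt d/\varepsilon$ and moderate $m$. Following Ghazi et al. (2023), Asi & Liu (2024) attained the same rate for non-smooth losses with $\tilde\Omega(1/\varepsilon)$ users. Later work reduced the running time (Lowy et al., 2024) and allowed heavy tails (Lowy, 2026b).

The accuracy guarantees in these works assume that every user reports genuine samples, which is hard to ensure in a system open to the public. This leads to the question: *how much corruption can the optimal rate survive, and what is the optimal rate beyond that point?*

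Group privacy covers about $1/\varepsilon$ corrupted users. Non-private robust optimization covers many more (Yin et al., 2018; Diakonikolas et al., 2019; Gao et al., 2025). Those analyses, however, control the gradients uniformly over the domain, which for Lipschitz losses costs at least $\sqrt{d/(nm)}$. At $d=n$ this is no better than what one user achieves alone.

| Result | Corruption | Excess risk | Conditions |
|---|---|---|---|
| Bassily & Sun (2023) | none | $\mathcal R_0$ | smooth, $n\gtrsim\sqrt d/\varepsilon$, bounded $m$ |
| Asi & Liu (2024) | none | $\mathcal R_0$ | $n\gtrsim1/\varepsilon$ |
| Theorem 3.1 | $\kappa$ | $\mathcal R$ | $\mathcal R\lesssim1/\sqrt m$ |
| Theorems 3.1 and 3.2 | $\kappa$ | $\mathcal R$ | $n\gtrsim1/\varepsilon$, $\kappa\lesssim\min\{1,(\varepsilon^2n)^{-1/4}\}$ |

*Table 1.* Rates for $R=L=1$, with logarithmic factors omitted. Here $\mathcal R_0=\frac1{\sqrt{nm}}+\frac{\sqrt d}{\varepsilon n\sqrt m}$, and $\mathcal R$ is the rate in (1). Theorem 3.3 shows that the additional terms of $\mathcal R$ are necessary.

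**Our contributions:** Under the conditions of Table 1, *we determine the optimal rate of user-level DP-SCO against an adversary who sees all the data.* At $\kappa=0$ we recover the rate of Bassily & Sun (2023) under the weaker assumptions of Asi & Liu (2024), up to logarithms. That rate survives polynomially many corruptions. For example, when $d=n$ and $\varepsilon=1$, it survives the replacement of $\min\{\sqrt n,\,n^{1/3}m^{1/6}\}$ users.

The difficulty concerns the main idea of Bassily & Sun (2023): a private iterate reveals little about any user, so the users' gradients at that iterate are concentrated. Colluding users who know the honest data can steer the iterates to points where this concentration fails. We prove that concentration can be restored by slightly reweighting the samples, except with a far smaller probability than Hoeffding's inequality gives. Convexity makes the reweighting nearly free.

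Our lower bound shows that the steering cannot be prevented altogether. To our knowledge, the resulting rate is new even for $m=1$ and without privacy.

## 2. Preliminaries

**Stochastic convex optimization (SCO).** Let $\Theta\subset\mathbb R^d$ be the Euclidean ball of radius $R$ about the origin. For each $z\in\mathcal Z$, the loss $\ell(\cdot,z)$ is convex and $L$-Lipschitz on $\Theta$. For a distribution $P$, let $F(\theta)=\mathbb E_{Z\sim P}[\ell(\theta,Z)]$, with minimizer $\theta^*$ and minimum $F^*$. The excess risk of $\theta$ is $F(\theta)-F^*$. In all lemmas and proofs we rescale so that $R=L=1$.

**Privacy and corruption at user-level.** The clean dataset $S=(Z_{i,k})_{i\in[n],k\in[m]}$ has i.i.d. entries from $P$. User $i$ has loss $f_i=\frac1m\sum_k\ell(\cdot,Z_{i,k})$.

**Definition 2.1** (User-level DP)**.** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$ user-level DP if $\Pr(\mathcal A(S)\in O)\le e^\varepsilon\Pr(\mathcal A(S')\in O)+\delta$ for all events $O$ and all datasets $S,S'$ that differ in one user.

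**Definition 2.2** (Corruption)**.** Suppose $\tilde S$ differs from $S$ in $k_i$ samples of user $i$, and put $\kappa_i=\min\{1,k_i/\sqrt m\}$. We call $\tilde S$ a $\kappa$-*corruption* of $S$ if $\frac1n\sum_i\kappa_i\le\kappa$. A $\kappa$-*adversary* chooses such an $\tilde S$, possibly at random. It knows $P$, $S$ and the algorithm, but not the algorithm's coins.

Write $b=\kappa/\sqrt m$. The definition contains both usual forms of strong contamination: replacing $\kappa n$ whole users, and replacing a $b$ fraction of all samples.

We use the Gaussian mechanism (Dwork & Roth, 2014, Theorem A.1). For $\varepsilon<1$, adding $\mathcal N(0,\sigma^2\mathbb I_d)$ to a statistic of $\ell_2$-sensitivity $\Delta$ is $(\varepsilon,\delta)$-DP if $\sigma\ge\Delta\sqrt{2\ln(2/\delta)}/\varepsilon$. We also need two standard lemmas.

**Lemma 2.3** (Change of measure)**.** *Let two processes start from identically distributed data and then generate a sequence of vectors. Given the past, the $j$th vector is Gaussian with covariance $\sigma_j^2\mathbb I_d$ in both. Suppose that for every past the two means differ by at most $\lambda_j\sigma_j$. Then for every event $O$,*
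$$\Pr{}'(O)\le\big(e^{\sum_j\lambda_j^2}\Pr(O)\big)^{1/2}.$$

*Proof.* The $j$th factor of the likelihood ratio has conditional second moment at most $e^{\lambda_j^2}$. Apply Cauchy–Schwarz. □

For convex $f$, let $\mathrm{prox}_{f,\mu}(c)$ minimize $f+\frac\mu2\|\cdot-c\|^2$ over $\Theta$. This map is $1$-Lipschitz in $c$. By strong convexity, it moves by at most $\lambda/\mu$ when $f$ is replaced by a convex $f'$ such that $f-f'$ is $\lambda$-Lipschitz.

**Lemma 2.4** (Sample subgradients)**.** *Let $c\in\Theta$ and $\mu\ge0$. Let $x$ minimize $F+\frac\mu2\|\cdot-c\|^2$ over $\Theta$, and put $p=\mu(c-x)$. Then $\|p\|\le1$, and there are vectors $g_z$ with $\mathbb E g_Z=p$ such that, almost surely, $\|g_z-p\|\le2$ and*
$$\ell(\theta,z)\ge\ell(x,z)+\langle g_z,\theta-x\rangle\quad\text{for all }\theta\in\Theta.$$
*The average of $k$ independent copies of $g_Z$ is within $(1+\sqrt{2t})/\sqrt k$ of $p$ with probability at least $1-e^{-t}$.*

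*Proof.* Strong convexity gives $\mu\|x-c\|^2\le F(c)-F(x)\le\|x-c\|$, so $\|p\|\le1$. Extend the losses to convex $1$-Lipschitz functions on $\mathbb R^d$. Some $\bar u\in\partial F(x)$ satisfies $\langle\bar u-p,\theta-x\rangle\ge0$ on $\Theta$. Moreover, $\bar u=\mathbb E u_Z$ for a measurable selection $u_z\in\partial\ell(x,z)$ (Rockafellar & Wets, 1982). Take $g_z=u_z-\bar u+p$. The last claim is McDiarmid's inequality. □

**Additional notation.** Throughout, $N=nm$ and $\Lambda=\lceil3\ln(2N)\rceil$, so $e^{-\Lambda}\le(2N)^{-3}$. We assume $\varepsilon\in(0,1]$, $\delta\in(0,1)$ and $\kappa\in[0,1]$. The letter $C$ denotes a sufficiently large absolute constant, and $\Pi_\Theta$ is Euclidean projection.

## 3. Our results and techniques

**SCO with many users.** Define
$$\mathcal R=\frac1{\sqrt{nm}}+\frac{\sqrt{d\ln(2/\delta)}}{\varepsilon n\sqrt m}+b+\min\Big\{\sqrt b,\Big(\frac{b^3d}{nm}\Big)^{1/4}\Big\}.\tag{1}$$

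**Theorem 3.1.** *Suppose $C\Lambda^3\mathcal R\le1/\sqrt m$. There is an $(\varepsilon,\delta)$ user-level DP algorithm $\mathcal A$ such that, for every $P$ and every $\kappa$-adversary,*
$$\mathbb E\big[F(\mathcal A(\tilde S))\big]-F^*=O(\Lambda^4\,RL\,\mathcal R).$$

The hypothesis says that the target error is smaller than what one user attains alone. For $\kappa=0$ it is, up to logarithms, the condition $n>\sqrt d/\varepsilon$ of Bassily & Sun (2023). For $m=1$ it is no restriction, because the bound is trivial when it fails.

**SCO with few users.** A second algorithm handles larger errors.

**Theorem 3.2.** *Suppose $n\ge C\Lambda(\Lambda+\ln(2/\delta))/\varepsilon$ and $\kappa\le1/(200\Lambda)$. There is an $(\varepsilon,\delta)$ user-level DP algorithm $\mathcal A$ such that, for every $P$ and every $\kappa$-adversary,*
$$\mathbb E\big[F(\mathcal A(\tilde S))\big]-F^*=O\bigg(\Lambda^5RL\Big(\frac1{\sqrt m}+\frac{\sqrt{d\ln(2/\delta)}}{\varepsilon n\sqrt m}+\kappa^2\sqrt{\frac d{nm}}\Big)\bigg).$$

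If $\kappa\le(\varepsilon^2n)^{-1/4}$, the third term is at most the second. If the hypothesis of Theorem 3.1 fails, the first term is $O(\Lambda^3\mathcal R)$. The two theorems therefore give the last row of Table 1.

**Optimality.** For polynomially small $\delta$, the first two terms of (1) are necessary on clean data, up to logarithms and truncation at the trivial risk (Levy et al., 2021, Theorem 6). The other two are necessary even without privacy.

**Theorem 3.3.** *There is a convex $L$-Lipschitz loss such that every algorithm has expected excess risk $\Omega(RLb)$ for some $P$ and some $\kappa$-adversary. If $bN\ge\ln(32N)$, the same statement holds with*
$$\Omega\Big(RL\min\big\{\sqrt b,\ (b^3d/N)^{1/4}\big\}\Big).$$

When $bN<\ln(32N)$, the last term of (1) is $\tilde O(d^{1/4}/N)$ and is absorbed by the second. Hence $\mathcal R$ is optimal up to logarithms in both of our rows of Table 1.

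**Parameter requirements.** Two questions remain open. First, our bounds need not match when both $\mathcal R>1/\sqrt m$ and $\kappa>(\varepsilon^2n)^{-1/4}$. Second, the adversary of Theorem 3.3 spreads its changes over many users. Against an adversary who may touch only $\kappa n$ users, the upper bounds still hold, but our construction applies only with $\kappa/m$ in place of $b$. We have not optimized the logarithmic factors.

### 3.1. Our technique: concentration after reweighting

Both algorithms use the localization method of Feldman et al. (2020), with fresh users in each phase. Ignore logarithms and let $\alpha$ be the target risk. A phase at distance scale $\rho$ must estimate a gradient to accuracy $\alpha/\rho$.

We arrange that corruption moves the iterates by at most $r=b/\alpha$. Phases with $\rho\gg r$ are then unaffected. If $\alpha\ge\sqrt b$, this covers all phases.

For finer phases we use the noise added to the iterates. It limits the adversary to passing $t\approx r^2d$ nats of information about users who have not yet been processed. We therefore need gradient estimates that fail with probability at most $e^{-t}$. Hoeffding's inequality gives error $\sqrt{t/N}$, which is too large. The next theorem reduces the error to about $t/N$, provided the sample weights may change slightly.

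**Theorem 3.4.** *Let $n_0\le n$ and $\eta\in(0,1/2]$. Let $X_{i,k}$, for $i\in[n_0]$ and $k\in[m]$, be i.i.d. vectors with norm at most $5$ and mean $p$. There are data-dependent weights $w_{i,k}\in\{1-2\eta,1\}$ such that the errors*
$$e_i=\frac1m\sum_kw_{i,k}X_{i,k}-(1-\eta)p$$
*satisfy, for every $t>0$, with probability at least $1-e^{-t}$,*
$$\Big\|\frac1{n_0}\sum_ie_i\Big\|+\frac1{n_0}\sum_i\Big(\|e_i\|-\frac{40\Lambda}{\sqrt m}\Big)_+\le\frac{45\Lambda}{\sqrt{n_0m}}+\frac{40t}{\eta n_0m}.$$

The requirement $r^2d/N\lesssim\alpha/r$ then gives $\alpha\gtrsim(b^3d/N)^{1/4}$.

The weights appear only in the analysis. They mix a sample's subgradient at the current point with its subgradient at $\theta^*$, at a cost controlled by a Bregman divergence from $\theta^*$. Carmon et al. (2024) used the nonnegativity of this divergence to analyze empirical risk minimization.

### 3.2. Proof of Theorem 3.4

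We use a potential of the kind found in parameter-free online learning (McMahan & Orabona, 2014). Turning a regret bound into a tail bound is in the spirit of Rakhlin & Sridharan (2017).

**Lemma 3.5.** *For vectors $y_1,\dots,y_T$ of norm at most $10$, one can choose $u_k$ in the unit ball, depending only on $y_1,\dots,y_{k-1}$, so that*
$$\Big(\Big\|\sum_ky_k\Big\|-40\Lambda\sqrt T\Big)_+\le\sum_k\langle u_k,y_k\rangle+20\sqrt T\,e^{-\Lambda}.$$

*Proof.* Put $\beta=1/(20\sqrt T)$ and $s_k=y_1+\dots+y_k$. Define
$$\zeta_k=\sqrt{1+\beta^2\|s_k\|^2}-\frac kT-1-\Lambda,\qquad \hat s_k=\frac{\beta s_k}{\sqrt{1+\beta^2\|s_k\|^2}},\qquad u_k=\frac{e^{\zeta_{k-1}}}{1+e^{\zeta_{k-1}}}\,\hat s_{k-1}.$$
Let $h=\beta\langle\hat s_{k-1},y_k\rangle$, so that $|h|\le1/(2\sqrt T)$. Concavity of the square root gives
$$\zeta_k-\zeta_{k-1}\le h+\frac1{8T}-\frac1T\le h-h^2\le\ln(1+h).$$
Hence $\ln(1+e^{\zeta_k})\le\ln(1+e^{\zeta_{k-1}})+\beta\langle u_k,y_k\rangle$. Sum over $k$, and use $\zeta_0=-\Lambda$ and $\ln(1+e^{\zeta_T})\ge(\beta\|s_T\|-2\Lambda)_+$. □

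Process the samples user by user, and write $y=wX-(1-\eta)p$ for the current sample. Run one copy of Lemma 3.5 on the whole sequence and one copy on each user's $m$ terms. Let $u$ be the sum of the vectors proposed by the two active copies. It depends only on the past, and $\|u\|\le2$.

Set $w=1-2\eta$ if $V=\langle u,X\rangle$ is positive, and $w=1$ otherwise. Then $wV=(1-\eta)V-\eta|V|$. Conditionally on the past, $W=\langle u,y\rangle$ therefore satisfies
$$\mathbb EW=-\eta\,\mathbb E|V|,\qquad|W|\le20,\qquad\mathbb EW^2\le20\,\mathbb E|W|\le40\,\mathbb E|V|.$$
Since $e^x\le1+x+x^2$ for $x\le1$, we get $\mathbb Ee^{\eta W/40}\le1$. By Markov's inequality, the sum of all the $W$ is at most $40t/\eta$ with probability at least $1-e^{-t}$.

On this event, adding the $n_0+1$ instances of Lemma 3.5 gives
$$\Big(m\Big\|\sum_ie_i\Big\|-40\Lambda\sqrt{n_0m}\Big)_++\sum_i\big(m\|e_i\|-40\Lambda\sqrt m\big)_+\le\frac{40t}\eta+40Ne^{-\Lambda}.$$
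The last term is at most $5$. Dividing by $n_0m$ completes the proof. □

## 4. Localization with stable aggregation

Both of our algorithms are instances of Algorithm 1. They differ in the aggregator $\Psi_j(c,S)$, which reads only the $j$th block of users. The aggregators solve convex programs of polynomial size, and we take the solutions to be exact.

> **Algorithm 1** Noisy localization
>
> **Input:** dataset $S$; accuracy $\alpha\in[1/N,1]$; aggregators $\Psi_j$.
>
> 1. Set $J=\lfloor\log_2(1/\alpha)\rfloor+1$, $n_0=\lfloor n/J\rfloor$ and $\theta_0=0$. Fix disjoint blocks $U_1,\dots,U_J$ of $n_0$ users.
> 2. **For** $j=1,\dots,J$, set
> $$\rho_j=2^{-j},\qquad\mu_j=\frac\alpha{\rho_j^2},\qquad\tau_j=\frac{300\Lambda}{\rho_j\sqrt m},\qquad\sigma_j=\frac{\rho_j}{8\sqrt{d\Lambda}},$$
> draw $\xi_j\sim\mathcal N(0,\sigma_j^2\mathbb I_d)$, and let $\theta_j=\Pi_\Theta\big(\Psi_j(\theta_{j-1},S)+\xi_j\big)$.
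> 3. **Return** $\theta_J$.

In both applications $J\le\Lambda\le n$, so $n_0\ge n/(2\Lambda)$. The average of $\kappa_i$ over any block is thus at most $2\Lambda\kappa$. Also $\alpha/2\le\rho_J<\alpha$. By Gaussian concentration, $\|\xi_j\|\le\rho_j/4$ with probability at least $1-e^{-\Lambda}$.

Define
$$s_j=\frac{\tau_j}{\mu_j}=\frac{300\Lambda\rho_j}{\alpha\sqrt m},\qquad r=\frac{6600\Lambda^2b}\alpha,\qquad I=64\Lambda^2r^2d.\tag{2}$$
Then $22\Lambda\kappa s_j=r\rho_j$ and $\sum_j(r\rho_j/\sigma_j)^2\le I$. Substituting the parameters also shows that
$$\alpha\ge C\Lambda^3\frac{\sqrt{d\ln(2/\delta)}}{\varepsilon n\sqrt m}\quad\Longrightarrow\quad\sigma_j\ge\frac{11s_j}{n_0}\cdot\frac{\sqrt{2\ln(2/\delta)}}{\varepsilon/2}.\tag{3}$$

Let $\pi_j=\mathrm{prox}_{F,\mu_j}$. Phase $j$ *succeeds* if $\|\theta_j-\pi_j(\theta_{j-1})\|\le\rho_j$. A point $c\in\Theta$ is *$j$-admissible* if
$$\min_{\theta\in\Theta}\Big\{F(\theta)+\frac{\mu_j}2\|\theta-c\|^2\Big\}\le F^*+2\Lambda\alpha.$$

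**Lemma 4.1.** *If phases $1,\dots,j-1$ succeed, then $\theta_{j-1}$ is $j$-admissible. If all phases succeed, then $F(\theta_J)-F^*\le3\Lambda\alpha$.*

### 4.1. Aggregation by envelopes

For a convex Lipschitz function $f$ on $\Theta$, define its *envelope*
$$f^\tau(\theta)=\min_{y\in\Theta}\{f(y)+\psi(\theta-y)\},\qquad\psi(x)=\frac{\tau\|x\|^{1+1/\Lambda}}{1+1/\Lambda}.$$
With exponent $1$ this would be the Lipschitz extension, used in private optimization by Bassily et al. (2014) and Lowy (2026a). The slightly larger exponent makes the envelope stable when only a few samples of a user change.

**Lemma 4.2.** *The function $f^\tau$ is convex and differentiable. On $\Theta$ it satisfies $f^\tau\le f$ and $\|\nabla f^\tau\|\le2\tau$. If $\tilde f$ is convex and $f-\tilde f$ is $\lambda$-Lipschitz, then $\|\nabla f^\tau-\nabla\tilde f^\tau\|\le\sqrt{2\Lambda}\,\lambda$.*

### 4.2. Aggregation by a Huber mean

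Let $\phi$ be the Huber function whose gradient is the projection onto the ball of radius $4s$. The *Huber mean at scale $s$* of $y_1,\dots,y_{n_0}$ is the minimizer of $\sum_i\phi(\theta-y_i)$ of least norm. Zhao et al. (2024) used it for user-level mean estimation. Call the points *clustered around $o$* if at least three quarters of them lie within distance $s$ of $o$.

**Lemma 4.3.** *Suppose $(y_i)$ is clustered around $o$, and*
$$\gamma:=\frac1{n_0}\sum_i\min\{\|y_i-y_i'\|,8s\}<\frac s2.$$
*Then the Huber means of $(y_i)$ and $(y_i')$ lie within $3s$ of $o$ and within $4\gamma/3$ of each other. If all $y_i$ lie within $s$ of $o$, their Huber mean is their average.*

The three lemmas of this section are proved in Appendix B.

## 5. Robust User-level DP-SCO with Many Users

We run Algorithm 1 with $\alpha=C\Lambda^3\mathcal R\le1/\sqrt m$ and
$$\Psi_j(c,S)=\mathrm{prox}_{H_j,\mu_j}(c),\qquad H_j=\frac1{n_0}\sum_{i\in U_j}f_i^{\tau_j}.$$

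**Proof of Theorem 3.1:** Changing $k_i$ samples of user $i$ changes $f_i$ by a $(2k_i/m)$-Lipschitz function. By Lemma 4.2, the gradient of its envelope changes on $\Theta$ by at most
$$\min\{4\tau_j,\ 2\sqrt{2\Lambda}\,k_i/m\}\le4\tau_j\kappa_i.$$
So replacing one user moves $\Psi_j$ by at most $4s_j/n_0$. Privacy follows from (3), because each user is read in at most one phase.

The same bound shows that every $\kappa$-corruption satisfies
$$\|\Psi_j(c,\tilde S)-\Psi_j(c,S)\|\le r\rho_j\quad\text{for all }c.\tag{4}$$
Here $r\le1/4$, since $\alpha\ge C\Lambda^3b$.

For utility we need the following estimate for clean data and a fixed center. We prove it after the theorem.

**Lemma 5.1.** *Let $t_j=10^{-10}\,n_0m\alpha/(\Lambda\rho_j)$. There is an event $E_j$, determined by the clean data of $U_j$ and of probability at least $1-(n_0+1)e^{-\Lambda}$, such that every fixed $j$-admissible $c$ satisfies*
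$$\Pr\big(E_j\text{ and }\|\Psi_j(c,S)-\pi_j(c)\|>\rho_j/4\big)\le2e^{-t_j}.$$

Note that $t_j\ge4\Lambda$, because $\alpha\ge C\Lambda^3/\sqrt N$. Say that $c$ is *bad for phase $j$* if $E_j$ holds, $c$ is $j$-admissible, and $\|\Psi_j(c,S)-\pi_j(c)\|>\rho_j/4$. This notion refers only to the clean data.

Let $\theta_j$ be the iterates on $\tilde S$, and let $\bar\theta_j$ be the iterates on $S$ with the same noise. By (4) and nonexpansiveness,
$$\|\theta_j-\bar\theta_j\|\le r\sum_{k\le j}\rho_k\le r.\tag{5}$$
The point $\bar\theta_{j-1}$ is independent of the clean data of $U_j$. It is therefore bad for phase $j$ with probability at most $2e^{-t_j}$.

Call phase $j$ *fine* if $\rho_j<8r$. If the minimum in (1) equals $\sqrt b$, then $8r\le\alpha/2$ and no phase is fine. Otherwise $\alpha^4\ge C^4\Lambda^{12}b^3d/N$, and every fine phase satisfies
$$\frac I{t_j}=O\Big(\frac{\Lambda^4r^3d}{N\alpha}\Big)=O\Big(\frac{\Lambda^{10}b^3d}{N\alpha^4}\Big)\le\frac12.$$
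Apply Lemma 2.3 to the two runs, with initial data $(S,\tilde S)$ and with the iterates taken before projection. By (4), in a fine phase $\theta_{j-1}$ is bad with probability at most
$$\big(2e^{I-t_j}\big)^{1/2}\le2e^{-\Lambda}.$$

By a union bound, the following all hold with probability at least $1-7ne^{-\Lambda}\ge1-N^{-2}$:

- every $E_j$ occurs, and every $\|\xi_j\|\le\rho_j/4$;
- $\bar\theta_{j-1}$ is not bad in any phase $j$;
- $\theta_{j-1}$ is not bad in any fine phase $j$.

Work on this event. By induction and Lemma 4.1, every phase of the clean run succeeds and has $\|\Psi_j(\bar\theta_{j-1},S)-\pi_j(\bar\theta_{j-1})\|\le\rho_j/4$.

Now suppose the corrupted run succeeds before phase $j$. We claim that
$$\|\Psi_j(\theta_{j-1},S)-\pi_j(\theta_{j-1})\|\le\rho_j/2.$$
In a fine phase this holds because $\theta_{j-1}$ is admissible and not bad. In any other phase, (5) and nonexpansiveness bound the left side by $\rho_j/4+2r\le\rho_j/2$.

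Corruption and noise each add at most $\rho_j/4$, so phase $j$ succeeds. By Lemma 4.1, the expected excess risk is at most $3\Lambda\alpha+2N^{-2}=O(\Lambda^4\mathcal R)$. □

**Proof of Lemma 5.1:** We drop the index $j$ and put $G=\alpha/\rho$ and $N_0=n_0m$. A subscript $i$ denotes an average over the samples of user $i$. A bar denotes an average over the block.

Let $a_z$ be the vectors given by Lemma 2.4 at $\theta^*$ with no regularization. They have mean zero and do not depend on $c$. Let $E$ be the event that $\|\bar a\|\le2\Lambda/\sqrt{N_0}$ and that $\|a_i\|\le2\Lambda/\sqrt m$ for all $i$ in the block. By Lemma 2.4, it has the stated probability.

Fix an admissible $c$. Let $x=\pi(c)$ and $p=\mu(c-x)$, and let $g_z$ be the vectors of Lemma 2.4 at $x$. Admissibility gives $F(x)-F^*\le2\Lambda\alpha$ and $\|p\|\le2\sqrt\Lambda\,G$.

*Step 1: two lower bounds for each sample.* Define
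$$D_z=\ell(x,z)-\ell(\theta^*,z)-\langle a_z,x-\theta^*\rangle\ge0,\qquad\omega_z=\min\{D_z/\rho,\,5\}.$$
Then $\mathbb E\omega_Z\le(F(x)-F^*)/\rho\le2\Lambda G$. For all $y\in\Theta$,
$$\begin{aligned}\ell(y,z)-\ell(x,z)&\ge\langle g_z,y-x\rangle,\\ \ell(y,z)-\ell(x,z)&\ge\langle a_z,y-x\rangle-\omega_z(\rho+\|y-x\|).\end{aligned}\tag{6}$$
If $\omega_z=D_z/\rho$, the second line follows from the subgradient inequality at $\theta^*$. If $\omega_z=5$, it follows from the first line, because $\|g_z-a_z\|\le5$.

*Step 2: reweighting.* Apply Theorem 3.4 to $X=g_Z-a_Z$, with $\eta=10^{-5}/\Lambda$ and $t=10^{-10}N_0G/\Lambda$. By Chernoff's bound, $\bar\omega\le4\Lambda G$ except with probability $e^{-2\Lambda GN_0/15}\le e^{-t}$. Assume that both conclusions and $E$ hold. It remains to show that $\|\Psi(c,S)-x\|\le\rho/4$.

Combine the two lines of (6) with weights $w$ and $1-w\le2\eta$, and average over user $i$. This gives
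$$f_i(y)-f_i(x)\ge\langle v_i,y-x\rangle-2\eta\omega_i(\rho+\|y-x\|),\qquad v_i=a_i+(1-\eta)p+e_i.\tag{7}$$

*Step 3: passing to envelopes.* Put
$$B_i=\|v_i\|+2\eta\omega_i,\qquad Y_i=\big(\|e_i\|-40\Lambda/\sqrt m\big)_++2\eta\omega_i.$$
Since $\alpha\le1/\sqrt m$, we have $B_i\le42\Lambda/\sqrt m+\|p\|+Y_i\le\tau/6+Y_i$. We claim that every $\theta\in\Theta$ with $\|\theta-x\|\le\rho$ satisfies
$$f_i^\tau(\theta)-f_i^\tau(x)\ge\langle v_i,\theta-x\rangle-14\rho Y_i-\tau e^{-\Lambda}.\tag{8}$$

Suppose first that $B_i\le\tau/3$. By (7), for every $y\in\Theta$,
$$f_i(y)-f_i(x)\ge\langle v_i,\theta-x\rangle-4\eta\omega_i\rho-B_i\|\theta-y\|.$$
Young's inequality gives $B_i\|\theta-y\|-\psi(\theta-y)\le\tau(B_i/\tau)^{\Lambda+1}\le\tau e^{-\Lambda}$. Add $\psi(\theta-y)$, minimize over $y$, and use $f_i^\tau(x)\le f_i(x)$. This proves (8).

Suppose instead that $B_i>\tau/3$. Then $Y_i>\tau/6$, so $B_i\le2Y_i$. As $f_i^\tau$ is $2\tau$-Lipschitz on $\Theta$,
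$$f_i^\tau(\theta)-f_i^\tau(x)-\langle v_i,\theta-x\rangle\ge-(2\tau+B_i)\rho\ge-7B_i\rho\ge-14\rho Y_i.$$

*Step 4: locating the minimizer.* Let $\Phi=H+\frac\mu2\|\cdot-c\|^2$. Averaging (8) shows that every $\theta\in\Theta$ with $\|\theta-x\|=\rho/4$ satisfies
$$\Phi(\theta)-\Phi(x)\ge\frac\alpha{32}-\rho\big(\|\bar v-p\|+14\bar Y\big)-\tau e^{-\Lambda}.$$
By $E$ and Step 2,
$$\|\bar v-p\|+14\bar Y\le\frac{632\Lambda}{\sqrt{N_0}}+\eta\|p\|+\frac{560t}{\eta N_0}+28\eta\bar\omega\le\frac{632\Lambda}{\sqrt{N_0}}+\frac{674\,G}{10^5}\le\frac G{64}.$$
The last step uses $G\ge\alpha\ge C\Lambda^3/\sqrt N$. Since $\rho\ge\alpha/2$, we also have $\tau e^{-\Lambda}\le600\Lambda e^{-\Lambda}/\alpha\le\alpha/128$.

Thus $\Phi(\theta)>\Phi(x)$ for every such $\theta$. By convexity, the minimizer of $\Phi$ over $\Theta$ lies within $\rho/4$ of $x$. □

**Discussion of the adversary's knowledge.** Suppose each corrupted user's data depends only on that user's clean data and on randomness independent of $S$. Then $\theta_{j-1}$ is independent of the clean data of $U_j$. Lemma 5.1 applies directly in every phase, and Theorem 3.1 holds with the last term of (1) deleted. That term is therefore the price of letting the adversary read the honest data. A separation of this kind is known for mean testing (Canonne et al., 2023). The term $\kappa/\sqrt m$ is familiar from learning distributions from untrusted batches (Qiao & Valiant, 2018).

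## 6. Robust User-level DP-SCO with Few Users

Now take
$$\alpha=C\Lambda^4\Big(\frac1{\sqrt m}+\frac{\sqrt{d\ln(2/\delta)}}{\varepsilon n\sqrt m}+\kappa^2\sqrt{\frac dN}\Big).$$
If $\alpha>1$, output $0$. Otherwise run Algorithm 1, with $\Psi_j(c,S)$ the Huber mean at scale $s_j$ of the points
$$y_i(c)=\mathrm{prox}_{f_i,\mu_j}(c),\qquad i\in U_j.$$

Each phase begins with a propose-test-release step (Dwork & Lei, 2009), based on the concentration score of Asi & Liu (2024):
$$Q=\frac1{n_0}\big|\{(i,i')\in U_j^2:\|y_i-y_{i'}\|\le s_j\}\big|.$$
If $Q+\mathrm{Lap}(4/\varepsilon)<0.8n_0$, the algorithm stops and outputs $0$.

**Proof of Theorem 3.2:** For privacy, fix two neighboring datasets and the center of the phase in which they differ. The score $Q$ has sensitivity at most $2$, so the test is $\varepsilon/2$-DP.

If either collection of points is clustered, Lemma 4.3 bounds the distance between the two Huber means by $11s_j/n_0$. Then (3) and composition give $(\varepsilon,\delta)$-DP. If neither is clustered, both have $Q<0.75n_0$. Each then passes the test with probability at most $e^{-\varepsilon n_0/80}\le\delta$, which also suffices.

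For utility, $y_i(c)$ denotes the point computed from clean data. Call $c$ *regular for phase $j$* if at least $99\%$ of the $y_i(c)$ lie within $s_j/4$ of $\pi_j(c)$.

*Regular centers give successful phases.* Corruption moves a point with $k_i\le\sqrt m$ by at most $2k_i/(m\mu_j)\le\kappa_is_j/4$. The other users form a fraction at most $2\Lambda\kappa\le1/100$ of the block.

At a regular center, $98\%$ of the corrupted points therefore lie within $s_j/2$ of $\pi_j(c)$. Hence $Q\ge0.96n_0$, and the test fails with probability at most $e^{-\Lambda}$. Lemma 4.3 applies with $\gamma\le16\Lambda\kappa s_j$ and gives
$$\|\Psi_j(c,\tilde S)-\Psi_j(c,S)\|\le r\rho_j,\qquad\|\Psi_j(c,\tilde S)-\pi_j(c)\|\le3s_j\le\rho_j/2.\tag{9}$$
So the phase succeeds if the test passes and $\|\xi_j\|\le\rho_j/4$.

*All centers are regular.* Consider the corrupted run $\theta_j$ and the clean run $\bar\theta_j$, with the same noise and with the tests omitted.

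Fix $c$, and let $g_i$ be user $i$'s average of the vectors of Lemma 2.4 at $\pi_j(c)$. Strong convexity gives $\|y_i(c)-\pi_j(c)\|\le\|g_i-p\|/\mu_j$. Hence, independently across users,
$$\Pr\big(\|y_i(c)-\pi_j(c)\|>s_j/8\big)\le e^{-100\Lambda/\rho_j^2}.\tag{10}$$
With probability at least $1-ne^{-\Lambda}$, every point of every phase $j$ of the clean run is thus within $s_j/8$ of $\pi_j(\bar\theta_{j-1})$.

On this event, consider the initial phases, those with $\rho_j\ge352\Lambda\kappa$. They have $r\le s_j/16$. Suppose inductively that $\|\theta_{j-1}-\bar\theta_{j-1}\|\le r\sum_{k<j}\rho_k$. Then all $y_i(\theta_{j-1})$ lie within $s_j/8+2r\le s_j/4$ of $\pi_j(\theta_{j-1})$, so $\theta_{j-1}$ is regular. By Lemma 4.3, both $\Psi_j(\theta_{j-1},S)$ and $\Psi_j(\bar\theta_{j-1},S)$ are plain averages. They therefore differ by at most $\|\theta_{j-1}-\bar\theta_{j-1}\|$, and (9) continues the induction.

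For the remaining phases, put $t_j'=n_0\Lambda/(2\rho_j^2)\ge4\Lambda$. By (10), a fixed center is irregular with probability at most $2^{n_0}e^{-n_0\Lambda/\rho_j^2}\le e^{-t_j'}$. The same bound holds for $\bar\theta_{j-1}$, by independence. Since $\rho_j<352\Lambda\kappa$,
$$\frac I{t_j'}=O\Big(\frac{\Lambda^8\kappa^4d}{N\alpha^2}\Big)\le\frac12.$$
Define an auxiliary run that uses $\tilde S$ at regular centers and $S$ at irregular ones. It agrees with the corrupted run up to and including the first irregular center. By (9), Lemma 2.3 compares it with the clean run. So $\theta_{j-1}$ is the first irregular center with probability at most $e^{(I-t_j')/2}\le e^{-\Lambda}$.

Altogether, every test passes and every phase succeeds with probability at least $1-(n+3J)e^{-\Lambda}\ge1-N^{-2}$. Lemma 4.1 bounds the expected excess risk by $3\Lambda\alpha+2N^{-2}$. □

## A. Proof of Theorem 3.3

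The adversaries below change at most $bN$ samples, so they are $\kappa$-adversaries. Put $\beta=b/8$.

**The first bound.** Let $\ell(\theta,z)=-\langle z,\theta\rangle$ and fix a unit vector $u$. Under $P_\pm$, a sample equals $\pm u$ with probability $\beta$ and is $0$ otherwise. By Markov's inequality, with probability at least $7/8$ the adversary can set every sample to $0$. The excess risks of any point under $P_+$ and $P_-$ sum to $2\beta$. One of the two expected excess risks is therefore at least $7\beta/8$.

**The second bound.** If $d<128bN$, the claim follows from the first bound. Otherwise set
$$q=\Big\lfloor\min\Big\{\frac1b,\sqrt{\frac d{128bN}}\Big\}\Big\rfloor\ge1,\qquad p=\beta q\le\frac18,\qquad h=\frac1{8\sqrt q},\qquad M=\lceil e^{2pN}\rceil.$$
A sample is a pair $(c,W)$, where $\|c\|\le1$ and $W$ is a finite set of unit vectors. The loss is
$$\ell(\theta,(c,W))=\frac12\Big(-\langle c,\theta\rangle+\max_{v\in W}\big(\langle v,\theta\rangle-h\big)_+\Big),$$
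where an empty maximum is zero. It is convex and $1$-Lipschitz. The second summand is a version of the construction of Feldman (2016). The adversary will find a harmful direction that the sample missed and disguise it as a useful one.

*The distribution.* Draw $c_1,\dots,c_q$ and $v_1,\dots,v_M$ independently and uniformly from the unit sphere. Given these vectors, a sample from $P$ is generated as follows.

- Draw a label in $\{0,1,\dots,q+1\}$, where each nonzero label has probability $\beta$. If the label is $k\in[q]$, set $c=c_k$. Otherwise set $c=0$.
- Independently, put each $v_l$ in $W$ with probability $p$.

The label is not part of the sample. We may assume the adversary knows the labels, since it can draw them from their conditional law given $S$.

*The adversary.* Let $E$ be the event that every nonzero label occurs at most $bN$ times and that some $v_l$ occurs in none of the $N$ sets. By Chernoff's bound, the first condition fails with probability at most $(q+1)(e/8)^{bN}\le2Ne^{-bN}\le1/16$. Since $(1-p)^N\ge e^{-2pN}$, the second fails with probability at most $1/e$. So $\Pr(E)\ge1/2$. The event $E$ depends only on labels and indices, and is independent of the vectors.

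On $E$, let $c_{q+1}$ be the first $v_l$ that occurs in no set. The adversary puts $c=c_{q+1}$ in every sample with label $q+1$. Off $E$, it does nothing.

*The algorithm's loss.* Condition on $E$ and on the indices that occur in each set. The vectors $c_1,\dots,c_{q+1}$ are i.i.d. and independent of all vectors occurring in the sets. The law of the labels is invariant under permutations of $[q+1]$. Permuting the labels and the vectors $c_k$ together leaves $\tilde S$ unchanged. Hence, for the output $\hat\theta$, the value $\mathbb E[\langle c_k,\hat\theta\rangle\mid E]$ is the same for all $k\in[q+1]$.

A fresh set $W$ contains $c_{q+1}$ with probability $p$. Thus, for every $\theta$,
$$2F(\theta)\ge-\beta\sum_{k\le q}\langle c_k,\theta\rangle+p\big(\langle c_{q+1},\theta\rangle-h\big).$$
Because $p=\beta q$, the linear terms cancel in expectation, and
$$\mathbb E[2F(\hat\theta)\mid E]\ge-ph=-\beta\sqrt q/8.\tag{11}$$

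*The optimal loss.* Let $u=\sum_{k\le q}c_k$. We have $\mathbb E\|u\|^2=q$ and $\mathbb E\|u\|^4\le3q^2$, so Hölder's inequality gives $\mathbb E\|u\|\ge\sqrt{q/3}$.

Given $u$, the standard bound on spherical caps shows that some $v_l$ has $\langle v_l,u/\|u\|\rangle>h$ with probability at most
$$Me^{-dh^2/2}\le2e^{qbN/4-qbN}\le\frac12.$$
If there is no such $v_l$, then $2F(u/\|u\|)=-\beta\|u\|$. In any case $F^*\le F(0)=0$. Since $E$ is independent of the vectors,
$$\mathbb E[2F^*\mid E]\le-\frac{\beta\sqrt q}{2\sqrt3}.\tag{12}$$

The excess risk is nonnegative off $E$. Combining (11) and (12) gives
$$\mathbb E[F(\hat\theta)-F^*]=\Omega(b\sqrt q)=\Omega\big(\min\{\sqrt b,(b^3d/N)^{1/4}\}\big).$$
Some fixed choice of the vectors attains this bound. □

## B. Details of the procedures in Section 4

**Proof of Lemma 4.1:** Put $x_0=\theta^*$ and $x_j=\pi_j(\theta_{j-1})$. If the phases before $j$ succeed, then $\|\theta_{j-1}-x_{j-1}\|\le2\rho_j$. For $j=1$ this is the bound $\|\theta^*\|\le1$. Optimality of $x_j$ gives
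$$F(x_j)+\frac{\mu_j}2\|x_j-\theta_{j-1}\|^2\le F(x_{j-1})+2\alpha\le F^*+2j\alpha,$$
where the last step is by induction. Since $j\le\Lambda$, this proves admissibility. If all phases succeed, then $F(\theta_J)\le F(x_J)+\rho_J\le F^*+(2J+1)\alpha$. □

**Proof of Lemma 4.2:** Convexity is preserved by partial minimization, and taking $y=\theta$ gives $f^\tau\le f$ on $\Theta$.

Let $y$ attain the minimum at $\theta$. The differentiable function $f(y)+\psi(\cdot-y)$ lies above the convex function $f^\tau$ and touches it at $\theta$. So $f^\tau$ is differentiable there, with gradient $g=\nabla\psi(\theta-y)$. For $\theta\in\Theta$, we get $\|g\|\le\tau2^{1/\Lambda}\le2\tau$.

We next show that for all $x,x'$,
$$\langle\nabla\psi(x)-\nabla\psi(x'),x-x'\rangle\ge\frac1{\sqrt{2\Lambda}}\,\|\nabla\psi(x)-\nabla\psi(x')\|\,\|x-x'\|.\tag{13}$$
Inequalities of this form are known as $\delta$-monotonicity (Kovalev, 2007).

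By symmetry and homogeneity, assume $\tau=1$, $\|x\|=1$ and $x'=tv$, with $\|v\|=1$ and $t\in[0,1]$. Put $a=1/\Lambda$ and $\nu=1-\langle x,v\rangle\ge0$. Then $\nabla\psi(x)=x$ and $\nabla\psi(x')=t^av$. The left side of (13) equals
$$A=(1-t)(1-t^a)+(t+t^a)\nu,$$
while
$$\|x-x'\|^2=(1-t)^2+2t\nu,\qquad\|x-t^av\|^2=(1-t^a)^2+2t^a\nu.$$
Since $a(1-t)\le1-t^a\le1-t$, we have $A\ge a\|x-x'\|^2$ and $A\ge\frac12\|x-t^av\|^2$. The geometric mean of these two bounds is (13).

Finally, let $\tilde y$ and $\tilde g$ be the minimizer and the gradient for $\tilde f$ at the same $\theta$. The optimality conditions give
$$f(\tilde y)\ge f(y)+\langle g,\tilde y-y\rangle,\qquad\tilde f(y)\ge\tilde f(\tilde y)+\langle\tilde g,y-\tilde y\rangle.$$
Adding them yields $\langle g-\tilde g,\tilde y-y\rangle\le\lambda\|\tilde y-y\|$. If $y=\tilde y$, then $g=\tilde g$. Otherwise (13), with $x=\theta-y$ and $x'=\theta-\tilde y$, gives $\|g-\tilde g\|\le\sqrt{2\Lambda}\,\lambda$. □

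**Proof of Lemma 4.3:** Let $\Phi$ and $\Phi'$ be the two Huber objectives, each divided by $n_0$. The map $\nabla\phi$ is $1$-Lipschitz and bounded by $4s$, so $\|\nabla\Phi-\nabla\Phi'\|\le\gamma$ everywhere.

Let $K$ be the ball of radius $3s$ about $o$. Each point within $s$ of $o$ contributes the quadratic $\frac12\|\theta-y_i\|^2$ on $K$. Hence $\Phi$ is $\frac34$-strongly convex on $K$. On the boundary of $K$, its outward derivative is at least $\frac34\cdot2s-\frac14\cdot4s=s/2$. The outward derivative of $\Phi'$ is then positive too.

By convexity, all minimizers of both functions lie in $K$. At a minimizer of $\Phi'$ we have $\|\nabla\Phi\|\le\gamma$, so strong convexity places it within $4\gamma/3$ of the minimizer of $\Phi$. If all $y_i$ lie within $s$ of $o$, then $\Phi$ is quadratic on $K$ and is minimized at their average. □
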